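# APPROXIMATE CONVEX OPTIMIZATION WITH THE FEWEST LINEAR OPTIMIZATION CALLS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic algorithms that minimize a convex function over an unknown compact convex set in $\mathbb R^n$ to relative error $\nu$. They use linear optimization calls and *probes*, which return a separating hyperplane at an infeasible point and a value and subgradient at a feasible one. Both counts must be bounded in terms of $n$ and $\nu$ alone. Friedman's algorithm makes $2n$ linear calls. We show that $n+1$ are necessary and sufficient, and that under his encoding assumptions the reduction remains strongly polynomial. With $n+t$ linear calls, $1\le t\le n$, and unrestricted computation, $O((n^2/t)\log(2n/\nu))$ probes suffice. For large $n$ and $\nu\le n^{-2}$ this is optimal to within a factor $O(\log(2n/t))$.

KEYWORDS: Convex Programming, Oracle Complexity, Strongly Polynomial Algorithms, Cutting Plane Methods.

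## 1 Introduction

The running time of a cutting plane method ordinarily depends on how large and how thin the feasible region is. In [4] Friedman removes this dependence by first solving $2n$ linear problems over the region. After that his algorithm needs only separating hyperplanes and gradients, which we call probes. A linear problem can be far more expensive than a probe, so it is natural to ask how many of the $2n$ are needed, and what each one is worth in probes.

There is good reason to expect that all are needed. Friedman's preprocessing finds the affine hull of the region, and Walter [16] showed that this takes $2n$ linear calls. Faster cutting plane methods [9, 15] reduce the number of probes to $O(n\log(2n/\nu))$ but leave the preprocessing unchanged. Methods that do without separation, such as that of Halbey, Welzel and Pokutta [7], use a number of linear calls that grows with the accuracy. We know of no earlier general method that makes fewer than $2n$ linear calls and a bounded number of probes.

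We show that the correct number is $n+1$, and we determine the value of further calls to within a logarithm. Let $Q(n,k,\nu)$ be the number of probes that a deterministic algorithm with $k$ linear calls needs to guarantee relative error $\nu\in(0,1)$. The objective may be nondifferentiable, and is evaluated only at feasible points. Then

$$Q(n,k,\nu)=\infty\quad\text{for }k\le n,$$

while for $1\le t\le n$

$$Q(n,n+t,\nu)=O\Big(\frac{n^2}{t}\log\frac{2n}{\nu}\Big).$$

If in addition $n$ is large and $\nu\le n^{-2}$, then

$$Q(n,n+t,\nu)=\Omega\Big(\frac{n^2}{t\,\log(2n/t)}\log\frac1\nu\Big).$$

Thus $1.01n$ linear calls give the same order of probes as was known for $2n$. At these accuracies that order is impossible with $n+o(n)$ calls, and $n+1$ calls force $\Omega(n^2)$ probes.

These bounds count only oracle calls. We also give an algorithm with $n+1$ linear calls whose remaining work is polynomial in $n$ and $\log(1/\nu)$. It replaces the term $2nT(G)$ in Friedman's running time by $(n+1)T(G)$, where $T(G)$ is the time for a linear call, at the price of a larger polynomial in the other term.

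## 2 Oracles

An instance consists of a nonempty compact convex set $G\subset\mathbb R^n$ and a convex function $f:\mathbb R^n\to\mathbb R$. No feasible point, bounding ball or Lipschitz constant is supplied, and $G$ need not have full dimension. The algorithm may ask two kinds of questions.

- A *linear call* with a vector $c$ returns a maximizer of $c^\top x$ over $G$. We also speak of a linear call for an affine function.
- A *probe* at $y$ reports whether $y\in G$. If not, it returns a vector $g$ with $g^\top x<g^\top y$ for all $x\in G$. If so, it returns $f(y)$ and a subgradient $g$ of $f$ at $y$.

The oracles may give any valid answer. As in [4], $f$ can be examined only on $G$. All algorithms are deterministic, and logarithms are natural.

## 3 $\nu$-Accuracy

Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ on $G$, and let $0<\nu<1$. Following Nemirovsky and Yudin [12], a point $x$ is *$\nu$-accurate* if $x\in G$ and

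$$f(x)-f_{\min}\le\nu\,(f_{\max}-f_{\min}).$$

Formally, $Q(n,k,\nu)$ is the least $q$ for which some algorithm, limited to $k$ linear calls and $q$ probes, outputs a $\nu$-accurate point on every instance.

Fix a minimizer $x^*$ and, as in [12], put

$$L=x^*+\nu(G-x^*).$$

The *cut* of a probe at $y$ with answer $g$ is the affine function $\ell(x)=g^\top(y-x)$.

**Lemma 1** *If $y$ is not $\nu$-accurate, its cut is positive on $L$.*

Proof: If $y\notin G$, use $L\subseteq G$. Otherwise, for $x\in L$ convexity gives $f(x)\le f_{\min}+\nu(f_{\max}-f_{\min})<f(y)$, so $\ell(x)\ge f(y)-f(x)>0$. □

Our algorithms stop early if a step cannot be carried out, and always output the best feasible point probed. We call a run *failing* if none of its probes is $\nu$-accurate. To prove correctness we show that a failing run cannot stop early, and then that it reaches a contradiction.

## 4 Strong Polynomiality and Friedman's Algorithm

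In the sense of [4], an algorithm for this problem is strongly polynomial if it uses a number of arithmetic operations and oracle calls polynomial in $n$ and $\log(1/\nu)$, and on rational input produces only numbers of polynomial size. For the second condition we make the following *encoding assumptions*. As in [4], the answers to linear calls have size polynomial in that of the instance, independently of $c$. The answer to a probe at a rational point is rational, of size polynomial in that of the instance and the point.

Friedman performs the linear calls by Tardos' algorithm [14] when $G$ has combinatorial constraints. Strongly polynomial algorithms for all explicit linear programs have since been announced; see [10] and the work of OpenAI cited there. Here $G$ is any convex set given by oracles, and our lower bounds do not concern algorithms that read its description.

Friedman's algorithm repeatedly takes a vector $c$ orthogonal to the directions found so far, and optimizes both $c$ and $-c$. This encloses $G$ in a parallelepiped whose volume is at most $n!$ times that of $G$. Betke and Henk [1] use the same construction to approximate volume. Both signs are tried because one does not know on which side of the known points most of $G$ lies. We will use probes to choose a side.

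## 5 The Algorithms

Both algorithms alternate between probing the affine hull of the points found so far and making a linear call. This resembles simplicial decomposition [8], which works in their convex hull.

### 5.1 Growing a Flat

We need two classical facts.

- (Grünbaum [6]) A halfspace whose boundary contains the centroid of a convex body contains at most a fraction $\beta=1-1/e$ of its volume.
- (Brunn; see [13]) Let $V$ be a subspace of dimension $j\ge1$, and let $K$ be convex with bounded slices $K\cap(x+V)$. Then $\psi(x)=\operatorname{vol}_j(K\cap(x+V))^{1/j}$ is concave on $K+V$.

The idea is to make the linear call in the direction in which the slices of the search region grow. If $G$ extends far in that direction, the opposite call is unnecessary, since the slices soon vanish on the other side. If it does not, every relevant slice is nearly as small as the one we have just cut down.

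Given $1\le t\le n$, let

$$m=\Big\lceil e\Big(1+\frac nt\log\frac{n(n+2)}{\nu}\Big)\Big\rceil .$$

The algorithm keeps points $x_0,\dots,x_j\in G$, the subspace $V$ spanned by the vectors $x_i-x_0$, and an open polyhedron $K$. We write $P=K\cap(x_0+V)$.

**Algorithm A:**

1. Obtain $x_0$ from any linear call. Set $j=s=0$ and $K=\mathbb R^n$.
2. While $s<t$:

   (a) Repeat $m$ times, or until $P$ is empty: probe the centroid of $P$, and replace $K$ by $K\cap\{\ell>0\}$, where $\ell$ is the cut.

   (b) Choose an affine function $u$ vanishing on $x_0+V$. If $P=\emptyset$, require $u>0$ on $K$. Otherwise require
   $$\psi(x)\le\psi(x_0)\,(1+u(x))\qquad\text{for all }x\in K.\tag{1}$$

   (c) If $u\equiv0$, set $b=0$. Otherwise make a linear call for $u$, obtaining $x'$, and set $b=u(x')$.

   (d) If $P\neq\emptyset$ and $b<1/n$, replace $K$ by $K\cap\{u<1/n\}$ and increase $s$ by one.

   (e) Otherwise, stop if $b=0$. If $b>0$, replace $K$ by $K\cap\{u<2b\}$, set $x_{j+1}=x'$, and increase $j$ by one.

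**Theorem 1** *For $1\le t\le n$ and $0<\nu<1$, Algorithm A finds a $\nu$-accurate point with at most $n+t$ linear calls and $O((n^2/t)\log(2n/\nu))$ probes.*

Proof: Every completed pass increases $j+s$ by one, and step (e) increases the dimension of $V$. So there are at most $n+t$ passes and $(n+t)m$ probes. A pass that makes a linear call begins with $j\le n-1$ and $s\le t-1$. There are at most $n+t-1$ such passes, and step 1 makes one more call.

Suppose that the run is failing. Normalize volume on translates of $V$ so that the parallelepiped spanned by the $x_i-x_0$ has volume 1; for $j=0$ a point has volume 1. We show by induction that between passes $L\subseteq K$, and every slice $K\cap(x+V)$ is bounded with volume at most

$$\Phi=(n+2)^j(e\beta^m)^s.$$

This holds initially, and step (a) preserves it by Lemma 1.

First suppose that $P=\emptyset$ after step (a), as always happens when $j=0$. The nonempty open convex set $K$ misses the flat $x_0+V$, so some hyperplane containing the flat misses $K$. This gives $u$, and $b>0$ because $L\subseteq G\cap K$.

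Now suppose that $P\ne\emptyset$. Then $x_0$ lies in the open set $K+V$, on which $\psi$ is positive and concave. Let $p$ be a supergradient of $\psi$ at $x_0$. It is orthogonal to $V$, since $\psi$ is constant along $V$. Thus $u(x)=p^\top(x-x_0)/\psi(x_0)$ satisfies (1), and in particular $u>-1$ on $K$. Grünbaum's inequality gives $\operatorname{vol}P\le\beta^m\Phi$.

Steps (d) and (e) keep $L\subseteq K$, because $u\le b$ on $G$. After step (d), inequality (1) bounds the volume of every slice by

$$(1+1/n)^j\operatorname{vol}P\le e\beta^m\Phi .$$

After step (e) we have on $K$ either $0<u<2b$, or $-1<u<2b$ with $b\ge1/n$. Since $u$ increases by $b$ along $x'-x_0$, the new coordinate ranges over an interval of length at most $n+2$ in each new slice. By Fubini's theorem the new slices have volume at most $(n+2)\Phi$. They are bounded, since $u$ would be constant on any ray in a new slice, and the ray would then lie in an old one. This completes the induction.

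The run therefore ends with $s=t$. Since $\beta<e^{-1/e}$, the choice of $m$ gives

$$\Phi<(n+2)^j\Big(\frac{\nu}{n(n+2)}\Big)^n\le\Big(\frac\nu n\Big)^j\le\frac{\nu^j}{j!}.$$

But one slice of $L$ contains the simplex $x^*+\nu(\operatorname{conv}\{x_0,\dots,x_j\}-x^*)$, whose volume is $\nu^j/j!$. This is a contradiction. □

### 5.2 A Strongly Polynomial Version

Algorithm A uses exact centroids and volumes. For $n+1$ linear calls these can be replaced by a dual certificate from the ellipsoid method. Such certificates are well known [2, 3, 11]; we prove the form that we need.

**Lemma 2** *Let $j\ge1$, and let $R\ge1$ and $0<\delta<1$ be rational. Suppose that each rational query $p\in[-2R,2R]^j$ is answered by a vector $a$ with $\|a\|_\infty=1$. Then we can find queries $p_q$, with answers $a_q$, and convex weights $\lambda_q$ such that*

$$\sum_q\lambda_q\,a_q^\top(z-p_q)\le\delta\qquad\text{for all }z\in[-R,R]^j .$$

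*The number of operations and the sizes of the $p_q$ and $\lambda_q$ are polynomial in $j$ and the sizes of $R$ and $\delta$.*

Proof: By bisection, round each answer to a short dyadic vector $\hat a$ with $\|\hat a\|_\infty=1$ and $\|a-\hat a\|_\infty\le\delta/(6jR)$. Run the central-cut ellipsoid method [5, Theorem 3.2.1]. At a center $p$ in $[-2R,2R]^j$ use the inequality $\hat a^\top(z-p)\ge0$, and at any other center use a violated facet of that cube. In polynomial time we obtain an ellipsoid of volume less than $(\delta/j)^j$ containing all points of the cube that satisfy the inequalities used.

No $z\in[-R,R]^j$ has $\hat a_q^\top(z-p_q)\ge\delta/2$ for all $q$, for the ellipsoid would then contain the cube of side $\delta/j$ centered at $z$. By linear programming duality, some convex combination of the functions $\hat a_q^\top(z-p_q)$ is at most $\delta/2$ on $[-R,R]^j$. We find it by solving an explicit linear program with these short data. Undoing the rounding adds at most $\delta/2$. □

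Decreasing $\nu$ by at most a factor of two, we assume that it is a power of $1/2$. Put

$$R_0=2\,n!\,(2/\nu)^n,\qquad \delta=\frac1{(n+1)R_0},\qquad R=\frac{nR_0+1}{\delta}.$$

**Algorithm B:**

1. Obtain $x_0$ from any linear call.
2. For $j=0$ to $n$, with $y(z)=x_0+\sum_{i=1}^jz_i(x_i-x_0)$:

   (a) Apply Lemma 2. To answer a query $p$, probe $y(p)$ and form the vector $a=(\ell(x_i)-\ell(x_0))_{i=1}^j$, with the cut $\ell$ scaled by a positive factor so that $\|a\|_\infty=1$. Let $\phi=\sum_q\lambda_q\ell_q$.

   (b) If some cut gives $a=0$, abandon (a) and let $\phi$ be that cut. For $j=0$, simply probe $x_0$ and let $\phi$ be its cut.

   (c) If $j<n$, obtain $x_{j+1}$ from a linear call for $\phi$.

**Theorem 2** *Algorithm B finds a $\nu$-accurate point with $n+1$ linear calls and a number of probes and arithmetic operations polynomial in $n$ and $\log(1/\nu)$. Under the encoding assumptions it is strongly polynomial.*

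Proof: Suppose that the run is failing, and put $\delta'=2(n+1)\delta/\nu$. For the analysis we construct affine functions $u_1,u_2,\dots$ such that

$$u_i(x_0)=0,\qquad u_i(x_i)=1,\qquad |u_i(x_l)|\le\delta'\ \ (l<i),\qquad |u_i|\le2/\nu\ \text{ on }G.\tag{2}$$

Assume that $u_1,\dots,u_j$ exist, and consider pass $j$. Let $M=(u_i(x_l))_{i,l=1}^j$. Every permutation other than the identity selects an entry below the diagonal, so

$$|\det M-1|\le n!\,\delta'(2/\nu)^{n-1}=\tfrac12 .$$

Thus $x_0,\dots,x_j$ are affinely independent. Since $Mz=(u_i(y(z)))_i$, Cramer's rule shows that

$$y(z)\in G\quad\Longrightarrow\quad\|z\|_\infty\le R_0.\tag{3}$$

Suppose that $\phi$ comes from step (a). Then $\ell_q(y(z))=a_q^\top(z-p_q)$, so

$$\phi(y(z))\le\delta\qquad\text{for }\|z\|_\infty\le R.\tag{4}$$

Each $\ell_q$ is positive at the $j+1$ points $x^*+\nu(x_i-x^*)$ of $L$, and its values at two of them differ by $\nu$. Hence their average $\bar x\in G$ satisfies

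$$\phi(\bar x)\ge\nu/(n+1)\ge2\delta .$$

For $j=n$ this contradicts (3) and (4), as $\bar x$ is then of the form $y(z)$.

For $j<n$, note that $\ell_q(x_0)\ge-nR_0$. Indeed, this value is positive if the probe was infeasible, and otherwise (3) applies to $p_q$. Taking $z=\pm Re_i$ in (4) gives

$$|\phi(x_i)-\phi(x_0)|\le(\delta+nR_0)/R\le\delta\qquad(i\le j).$$

Also $\phi(x_0)\le\delta$, so

$$b=\phi(x_{j+1})-\phi(x_0)\ge\frac{\nu}{2(n+1)}\ge\delta .$$

Put $u_{j+1}=(\phi-\phi(x_0))/b$. The first three conditions of (2) follow. Since $\phi>0$ on $L$, we have $-1\le u_{j+1}\le1$ there. So $u_{j+1}$ varies by at most $2/\nu$ on $G$, which gives the fourth.

If $\phi$ comes from step (b), it vanishes at $x_0,\dots,x_j$ and is positive on $L$. This is impossible for $j=n$. For $j<n$ the function $u_{j+1}=\phi/\phi(x_{j+1})$ lies between 0 and 1 on $L$, and again satisfies (2). In all cases pass $n$ gives a contradiction.

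The operation count follows from Lemma 2. Each probe is made at a combination of the $x_i$ with short coefficients, and $\phi$ is a combination of scaled cuts with short weights. The only data that a pass takes from earlier passes are the $x_i$, so sizes do not accumulate. □

## 6 Lower Bounds

We use an adversary that invents the answers and exhibits a consistent instance at the end, as in [12]. We treat the output of the algorithm as one last probe, and we may assume that $c\ne0$ in every linear call.

The adversary keeps a growing polytope $H$ and two lists of affine functions, the *rules* and the *pieces*. Rules are nonconstant and always remain nonpositive on $H$. In the end $G$ is the final $H$, and $f$ is the maximum of the pieces. A rule is *flat* if it vanishes on all of $H$. Any other rule is negative on the relative interior of $H$.

A linear call is answered by a maximizer $x'$ over $H$, possibly after enlarging $H$, and $c^\top(x-x')$ becomes a rule. A probe outside $H$ is answered by the gradient of a new rule that is negative on $H$ and positive at the probe. All such answers are correct for the final $G$.

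Until the first linear call, the adversary declares every probe infeasible, while keeping a shrinking open ball on which all rules are negative. If the algorithm stops during this time, a small cube in the ball defeats it. At the first linear call the adversary sets $H=\{x_0\}$ for some $x_0$ in the ball, which leaves exactly one flat rule. A *phase* is the period from one linear call to the next, or to the end of the run.

**Lemma 3** *Suppose that $0\le\dim H<n$ and at most one rule is flat. Let $A$ be a nonempty polytope in the relative interior of $H$, and let $W\supseteq A$ be open. There are an open ball $E$ and an affine function $\omega$ vanishing on $H$ such that the set*

$$A+[1,3]E=\{x+sv: x\in A,\ 1\le s\le3,\ v\in E\}$$

*lies in $W$, and on it $\omega>1$ and all rules are negative. For $v\in E$ the polytope*

$$H_v=\operatorname{conv}(H\cup(A+3v))$$

*has dimension $\dim H+1$, meets $\operatorname{aff}H$ only in $H$, and contains $A+[1,2]v$ in its relative interior. Every rule is nonpositive on $H_v$, and none is flat there.*

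Proof: Choose $v_0$ not parallel to $H$, along which the flat rule, if any, decreases. The other rules are negative on the compact set $A$. So if $v_0$ is short, $A+[1,3]v_0$ lies in $W$ and all rules are negative on it. Let $\omega$ vanish on $H$ and increase by 2 along $v_0$, and let $E$ be a small ball around $v_0$.

For $x\in A$ and $0<s<3$, the point $x+sv$ is in the relative interior of the pyramid over $H$ with apex $x+3v$, which has the same affine hull as $H_v$. The other claims follow from the signs of $\omega$ and the rules on $A+3v$. □

To *extend* is to replace $H$ by $H_v$. When doing so at a linear call we choose $v\in E$ with $c^\top v\ne0$, so that the new rule is not flat either. To *refuse* a linear call is to answer it without changing $H$. We refuse only when no rule is flat, so a refusal leaves at most one flat rule.

### 6.1 The Minimum Number of Linear Calls

In this subsection Lemma 3 is applied at the moment of extension, with $A$ a single point and $W=\mathbb R^n$.

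**Theorem 3** *If $k\le n$ and $0<\nu<1$, then $Q(n,k,\nu)=\infty$. This holds even for full-dimensional polytopes and piecewise linear objectives.*

Proof: Extend at every linear call after the first, so that $\dim H\le n-1$ throughout. At the start of each phase let $p$ be the flat rule. If there is none, take any nonconstant affine $p$ vanishing on $H$ and make it a rule. Make $p$ a piece as well, and answer all probes in $H$ during the phase with the value 0 and the gradient of $p$.

After the output, extend until $H$ has full dimension. Every piece is a rule, so $f\le0$ on $G$, and the reported values and subgradients are correct. Moreover $f<0$ at the last point added. Hence the output is infeasible or has value $0=f_{\max}>f_{\min}$. □

The same adversary shows that Walter's bound [16] survives the addition of probes. Thus Friedman's preprocessing is optimal for its own task, and an algorithm with fewer calls must sometimes optimize without knowing the dimension of $G$.

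**Theorem 4** *No algorithm determines $\dim G$ on every instance with $2n-1$ linear calls and a bounded number of probes.*

Proof: Take $f=0$. After the first call, refuse whenever no rule is flat, and extend otherwise. No two consecutive calls are extensions, so at the end $\dim H\le n-1$. Both $H$ and the full-dimensional polytope obtained by extending it further are consistent with all answers. □

### 6.2 The Price of Saving Linear Calls

The adversary now hides the minimizer in a box, which shrinks as probes are answered. A linear call that comes after few probes is refused, and the box stays small. A call that comes after many probes reveals a new dimension, in which the box is restored to its earlier size. Since the algorithm can afford few refusals, it must pay in probes for many of the dimensions.

Let $n$ be large and $\nu\le n^{-2}$, and assume for now that $\eta=(t+2)/n\le1/8$. Put

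$$\theta=1-2\eta,\qquad D=\Big\lfloor\frac n4\Big\rfloor,\qquad m=\Big\lfloor\frac{\log(1/\nu)}{28\,\eta\log(1/\eta)}\Big\rfloor\ge1,\qquad \varepsilon=\frac{\nu^{1/4}}{18n}.$$

We play against an algorithm with at most $n+t$ linear calls and at most $mD$ probes, its output included.

The adversary keeps a polytope $A$ in the relative interior of $H$, and a convex function $h$ on $\operatorname{aff}H$ that bounds all future pieces from above on $H$. Initially $A=\{x_0\}$ and the only piece is $0$. While $\dim H<D$ we take $h\equiv2$. Afterwards

$$h(x)=\max\Big\{\gamma\,(1-w(x)),\ \max_{1\le i\le D}a_i\big(|r_i(x)-z_iw(x)|+\theta\rho_iw(x)\big)\Big\}.\tag{5}$$

Here $w$ and $r=(r_1,\dots,r_D)$ are affine on $\operatorname{aff}H$, the numbers $\gamma$ and $a_i$ are positive, and $z,\rho$ describe the box $B=\prod_i[z_i-\rho_i,z_i+\rho_i]$. The map $r$ starts with no coordinates and acquires them in step 4(a).

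**The Adversary:**

1. At the start of a phase save $A_0=A$ and, once it is defined, $B_0=B$. Apply Lemma 3 to $A_0$, with $W$ the set where all pieces are less than $\varepsilon$. This defines $E$, $\omega$ and $H_v$ for the phase.

2. At a probe $y\notin H$, choose $v\in E$ with $y\notin H_v$. Answer with a new rule that is negative on $H_v$ and positive at $y$. Shrink $E$ to a ball around $v$ so that this rule is negative on $A_0+[1,3]E$.

3. At a probe $y\in H$:

   (a) Among the affine functions whose maximum defines $h$, take one, $p$, with $p(y)=h(y)$. Continue $p$ affinely to $\mathbb R^n$, and subtract a multiple of $\omega$ large enough to make it negative on $A_0+[1,3]E$. Add the result to the pieces.

   (b) Answer with the value and gradient of a piece that is largest at $y$.

   (c) Suppose that $p=a_i(\sigma(r_i-z_iw)+\theta\rho_iw)$ with $\sigma=\pm1$, and that $y$ is among the first $m$ probes of the phase. Then *update*
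   $$z_i\leftarrow z_i-\sigma(1-\eta)\rho_i,\qquad\rho_i\leftarrow\eta\rho_i,\qquad a_i\leftarrow\theta a_i,$$
   and replace $A$ by $A\cap r^{-1}(B)$.

4. At a linear call, refuse if $\dim H\ge D$, no rule is flat, the phase had at most $m$ probes, and at most $t$ calls have been refused so far. Otherwise extend by some $v\in E$. Continue $r$ and, if defined, $w$ to be constant along $v$. Let $w'$ be the affine function that vanishes on the old $H$ and increases by 1 along $v$.

   (a) If the old dimension was less than $D$, append $w'$ to $r$ and set $A=A_0+[1,2]v$. If the dimension is now $D$, begin using (5), with $w\equiv1$, $B=[1,2]^D$, $a_i=1$ and $\gamma=6\varepsilon$.

   (b) Otherwise set $r\leftarrow r+(w'-w)z$, and then $w\leftarrow w'$ and $\gamma\leftarrow(1-1/n)\gamma$. After this restore $B=B_0$, together with its $z$ and $\rho$, and set $A=A_0+v$. The $a_i$ are not restored.

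**Lemma 4** *These steps can always be carried out. Throughout the run $2\varepsilon\le h\le4$ on $H$, and $h$ never increases at a point already in $H$.*

Proof: *The dimension.* We claim that $\dim H\le n-2$. Once $t+1$ calls have been refused, the number of extensions is at most $(n+t)-1-(t+1)=n-2$. Before then, each extension beyond the first $D$ either ends a phase with more than $m$ probes or follows a refusal that left a flat rule. So the dimension is at most $D+D+t\le n-2$.

Step 2 is therefore possible. If $y\in\operatorname{aff}H$, any $v\in E$ will do. Otherwise choose $v$ not parallel to $\operatorname{aff}(H\cup\{y\})$, which has dimension at most $n-1$.

*The set $A$.* When (5) is first used, $r(H)\subseteq[0,3]^D$ and $r(A)=[1,2]^D$. From then on

$$w\ge0\text{ on }H,\qquad w=1\text{ on }A,\qquad r(A)=B\subseteq[1,2]^D.$$

An update preserves these relations because it replaces one side of $B$ by a subinterval. Step 4(b) preserves them because $w'$ and the old $w$ both equal 1 on $A_0+v$.

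For step 1 we need all pieces to be less than $\varepsilon$ on $A$ at the start of each phase. After an extension this holds because $A\subseteq A_0+[1,3]E$. After a refusal, the pieces from earlier phases are less than $\varepsilon$ on $A_0\supseteq A$. A piece from the phase just ended either equals $\gamma(1-w)=0$ on $A$, or was followed by an update. In terms of the old $z_i$ and $\rho_i$, that update restricted $A$ to $\sigma(r_i-z_i)\le-\theta\rho_i$, where the piece is nonpositive.

*The lower bound on $h$.* There are at most $mD$ updates in all. The current box reflects only those made in the current phase and in phases that ended with a refusal, and these number at most $(t+2)m$. Comparing a maximum with a geometric mean,

$$\max_ia_i\rho_i\ge\tfrac12\,\theta^m\eta^{(t+2)m/D}\ge\tfrac12e^{-7\eta m\log(1/\eta)}\ge\tfrac12\nu^{1/4}.$$

Here we used $\theta\ge e^{-3\eta}$, $(t+2)/D\le5\eta$ and $\log(1/\eta)>2$.

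If $x\in H$ and $w(x)\ge1/n$, it follows that $h(x)\ge\theta\nu^{1/4}/(2n)\ge6\varepsilon\ge\gamma$. If $w(x)<1/n$, the first term of (5) exceeds $(1-1/n)\gamma$. Since $\gamma$ is reduced fewer than $n-1$ times,

$$h\ge(1-1/n)\gamma\ge6\varepsilon/e>2\varepsilon\qquad\text{on }H.\tag{6}$$

*Monotonicity.* When (5) is first used it is at most $\frac32+\frac12=2$ on $H$. After an update, the $i$th term is at most

$$\theta a_i\big(|r_i-z_iw|+\rho_iw\big)\le a_i\big(|r_i-z_iw|+\theta\rho_iw\big)$$

on $H$, where the old parameters are shown. After step 4(b), the new $h$ on the old $H$ is, again in the old parameters,

$$\max\Big\{(1-1/n)\gamma,\ \max_ia_i|r_i-z_iw|\Big\}.$$

By (6) this is at most the old $h$.

*The upper bound on $h$.* By convexity and monotonicity we need only check the points $x+3v$, $x\in A_0$, added in step 4(b). Let $z^\circ$ and $z$ be the centers of the box before and after it is restored. At such a point the new $w$ equals 3, and the new $r-zw$ equals

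$$(r(x)-z^\circ)+3(z^\circ-z),$$

where $r(x)\in B_0$ is the old value. Each coordinate is at most $5/2$ in absolute value. Since $a_i\le1$ and $\rho_i\le1/2$, we get $h\le4$. □

**Theorem 5** *There are absolute constants $C>0$ and $n_0$ such that, for $n\ge n_0$, $1\le t\le n$ and $0<\nu\le n^{-2}$,*

$$Q(n,n+t,\nu)\ge\frac{C\,n^2\log(1/\nu)}{t\,\log(2n/t)}.$$

Proof: First let $\eta\le1/8$, and run the adversary. After the output, extend once more by some $v\in E$ and set $A=A_0+v$. Continue extending by Lemma 3, with $W$ as in step 1 and $A$ translated each time, until $H$ has full dimension. This defines $G$ and $f$.

At a feasible probe $y$, the reported value was the maximum of the pieces then present, and was at least the value of $h(y)$ at that time. By Lemma 4, no later piece is larger at $y$. So all reported values and subgradients are correct, and all reported values are at least $2\varepsilon$.

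Each piece is at most 4 on $H$ when created, and is less than $\varepsilon$ at every vertex added later. Hence $f_{\max}\le4$. The zero piece gives $f_{\min}\ge0$, and the final $A$ gives $f_{\min}<\varepsilon$. The output is therefore infeasible, or has relative error greater than

$$\frac\varepsilon4=\frac{\nu^{1/4}}{72n}\ge\frac{\nu^{3/4}}{72}>\nu,$$

provided $n>72^2$. Thus $Q(n,n+t,\nu)\ge mD$. Since $n/(3t)\le1/\eta\le n/t$, this is the stated bound.

If $\eta>1/8$, then $t\ge n/9$ for large $n$, and the claim is that $Q=\Omega(n\log(1/\nu))$. This is the bound of Nemirovsky and Yudin [12] on the number of value and subgradient queries needed for relative error $\nu$ over a known cube, where linear calls give no information. □

## 7 Conclusions

In this oracle model, a deterministic reduction from convex to linear optimization whose cost depends only on $n$ and $\nu$ needs exactly $n+1$ linear calls, although finding the dimension of the feasible region needs $2n$. For large $n$ and $\nu\le n^{-2}$, the number of probes required with $n+t$ calls, $1\le t\le n$, is $(n^2/t)\log(1/\nu)$ to within a factor $O(\log(2n/t))$.

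We have not closed this last gap. We also leave open whether the probe count of Algorithm A can be attained in strongly polynomial time, and whether randomization improves the trade-off.

## References

[1] U. Betke and M. Henk. Approximating the volume of convex bodies. *Discrete and Computational Geometry*, 10:15–21, 1993.

[2] B. P. Burrell and M. J. Todd. The ellipsoid method generates dual variables. *Mathematics of Operations Research*, 10:688–700, 1985.

[3] D. Dadush, L. A. Végh, and G. Zambelli. On finding exact solutions of linear programs in the oracle model. *Proceedings of SODA*, 2022. arXiv:2606.11820.

[4] E. J. Friedman. A strongly polynomial algorithm for approximate convex optimization with combinatorial constraints and resource allocation. Memorandum UCB/ERL/IGCT M92/6, University of California, Berkeley, 1992.

[5] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer-Verlag, Berlin, 1988.

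[6] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261, 1960.

[7] J. Halbey, K. Welzel, and S. Pokutta. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315.

[8] B. von Hohenbalken. Simplicial decomposition in nonlinear programming algorithms. *Mathematical Programming*, 13:49–68, 1977.

[9] A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 6:286–290, 1965.

[10] Y. Li, J. Tang, and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390.

[11] A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35:52–78, 2010.

[12] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York, 1983.

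[13] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory.* Cambridge University Press, second edition, 2014.

[14] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34:250–256, 1986.

[15] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73:291–341, 1996.

[16] M. Walter. *Investigating Polyhedra by Oracles and Analyzing Simple Extensions of Polytopes.* PhD thesis, Otto-von-Guericke-Universität Magdeburg, 2016. See also arXiv:2011.06076, Section 2.
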